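\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{thmtools, thm-restate}
\usepackage{amsmath}
\usepackage{amssymb}

\spnewtheorem{myclaim}{Claim}{\itshape}{\rmfamily}

\DeclareMathOperator{\intSol}{Sol.\!int}
\DeclareMathOperator{\fracSol}{Sol.\!frac}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sens}{sens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\subDet}{subDet}

\begin{document}

\title{A Short Proof of the Sensitivity and Proximity Lower Bounds for
Polytopish Integer Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Sensitivity and Proximity Lower Bounds}
\institute{}
\maketitle

\begin{abstract}
An Integer Linear Program (ILP) is called polytopish if its columns are exactly
the integral points of some polytope. Its \emph{proximity} tells how far an
optimal fractional solution can be from the optimal integral ones, and its
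\emph{sensitivity} tells how far the optimal integral solutions move with the
right-hand side. Berndt, Jansen and Lassota (SOFSEM, 2021) proved that both can
be as large as $\Delta^{\Theta(d)}$ for polytopish ILPs with $d$ constraints,
matrix entries in $\{0,\dots,\Delta\}$ and integral right-hand sides. Their
sensitivity example is a bidiagonal system. For the proximity, they couple
fifteen copies of it through the perfect matchings of the Petersen graph.

We show that one copy and the equation $2y+x_1=1$ suffice. The feasible region
of the resulting program is a segment whose only integral point is an endpoint,
so the proximity can be read off. No graph, norm estimate or case distinction
over integral solutions is needed. The proof keeps every requirement of the
original theorem, including the size of the matrix, and gives the exact value
$\Delta^{d-5}$ for all $d\ge 6$.
\end{abstract}

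\section{Introduction}
Many algorithms find an optimal solution of an Integer Linear Program (ILP) by
searching near a point that is already known, such as an optimum of the
relaxation or an optimum for a similar right-hand side. Two parameters describe
how far such a search has to go.

Let $A\in\mathbb Z^{d\times n}$ have rank $d$, and let $b\in\mathbb Z^d$ and
$c\in\mathbb Z^n$. Following the notation of~\cite{BJL}, we write
$\intSol(A,b,c)$ and $\fracSol(A,b,c)$ for the sets of optimal solutions of
$\min\{c^\top x\mid Ax=b,\ x\ge 0\}$ over $\mathbb Z^n$ and over $\mathbb Q^n$.
With $\dist(X,Y)=\max_{x\in X}\min_{y\in Y}\lVert x-y\rVert_\infty$, the
\emph{sensitivity} and the \emph{proximity} are
\begin{align*}
 \sens(A,b,b',c)&=\dist\bigl(\intSol(A,b,c),\intSol(A,b',c)\bigr),\\
 \prox(A,b,c)&=\dist\bigl(\fracSol(A,b,c),\intSol(A,b,c)\bigr).
\end{align*}
We omit $c$ when it is zero, in which case every feasible solution is optimal.

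Let $\Delta$ be the largest absolute entry of $A$, and let $\subDet(A)$ be the
largest absolute determinant of a square submatrix. The following upper bounds
of Cook et al.\ give the context. Our proofs do not use them.

\begin{proposition}[Theorems 1 and 5 in~\cite{CGST}]
If $\intSol(A,b,c)\neq\emptyset$, then $\prox(A,b,c)\le n\cdot\subDet(A)$. If
also $\intSol(A,b',c)\neq\emptyset$, then
$\sens(A,b,b',c)\le(\lVert b-b'\rVert_\infty+2)\cdot n\cdot\subDet(A)$.
\end{proposition}

For a matrix with distinct columns, Hadamard's inequality gives
$n\cdot\subDet(A)\le(2\Delta+1)^d d^{d/2}\Delta^d$. Berndt, Jansen and
Lassota~\cite{BJL} showed that a growth of $\Delta^{\Theta(d)}$ cannot be
avoided, even for non-negative integral data and for the polytopish ILPs defined
below. We prove their two theorems in the following form.

\begin{restatable}{theorem}{sensitivity}\label{t:sens}
Let $\Delta\ge 1$ and $d\ge 2$ be integers. Some polytopish ILP has a matrix
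$A\in\mathbb Z_{\ge0}^{d\times d}$ of rank $d$ with largest entry $\Delta$, and
right-hand sides $b,b'\in\mathbb Z_{\ge0}^d$, such that
$\lVert b-b'\rVert_1=1$ and $\sens(A,b,b')=\Delta^{d-1}$.
\end{restatable}

\begin{restatable}{theorem}{proximity}\label{t:prox}
Let $\Delta\ge 2$ and $d\ge 6$ be integers. Some polytopish ILP has a matrix
$A\in\mathbb Z_{\ge0}^{d\times(d+6)}$ of rank $d$ with largest entry $\Delta$,
and a right-hand side $b\in\mathbb Z_{\ge0}^d$, such that
$\prox(A,b)=\Delta^{d-5}$.
\end{restatable}

Theorem~2 of~\cite{BJL} asks, for odd $\ell$, for a matrix of size
$15\ell\times(15\ell+6)$ with proximity at least $\Delta^{\Theta(\ell)}$. This
is the case $d=15\ell$ of Theorem~\ref{t:prox}, with the value
$\Delta^{15\ell-5}$.

The example for Theorem~\ref{t:sens} in~\cite{BJL} is already very simple, and
we keep it. Our contribution is that Theorem~\ref{t:prox}, which takes most of
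the work in~\cite{BJL}, follows from the same example in a few lines. The two
right-hand sides of that example differ only in whether the first equation reads
$x_1=1$ or $x_1=0$. We replace this equation by
\[
  2y+x_1=1 .
\]
An integral solution must have $x_1=1$, whereas a fractional one may take
$y=1/2$ and $x_1=0$. Thus the sensitivity of the old program becomes the
proximity of the new one. Four more rows, which contain the numbers $1,\dots,10$
in binary, make the program polytopish and give it the required size.

\paragraph*{Polytopish Integer Linear Programs}
An ILP is \emph{polytopish}~\cite{BJL} if there is a polytope
$\mathcal P\subseteq\mathbb R^d$ such that the columns of $A$ list each point of
$\mathcal P\cap\mathbb Z^d$ once, and nothing else. Equivalently, the columns
are distinct and their convex hull contains no further integral point.

The standard example comes from Bin Packing with $b_i$ items of size $s_i$ for
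$i=1,\dots,d$. A \emph{configuration} is a vector $p\in\mathbb Z^d_{\ge0}$ with
$s^\top p\le1$, that is, a possible content of one bin. The
\emph{configuration ILP}~\cite{GG} has all configurations as its columns and $b$
as its right-hand side. As in~\cite{BJL}, both lower bounds carry over to this
ILP if we may choose the objective function.

\paragraph*{Related Work}
The closest work is~\cite{BJL}, and we know of no other proof of its proximity
theorem in full. That proof attaches a bidiagonal system to each of the fifteen
edges of the Petersen graph and adds a column for each of the six perfect
matchings. It uses the way these matchings intersect to classify the integral
solutions and to exclude integral points from the convex hull. It then separates
a fractional solution from each kind of integral solution by estimating
$\ell_1$-norms. The exponent obtained is about one fifteenth of the number of
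rows. From~\cite{BJL} we take the bidiagonal system, the idea of using it to
amplify a small gap, and the passage to Bin Packing.

The other ingredients are also familiar on their own. Bidiagonal matrices are a
common source of large kernel vectors, see for example~\cite{HKKLL}.
Divisibility in a single equation underlies the tight examples of Aliev et
al.~\cite{AHO,AAJO}, whose proximity is of order $\Delta$. Kuhlmann and
Xu~\cite{KX} use one-dimensional feasible regions for lower bounds in terms of
the largest $d\times d$ minor. Lee et al.~\cite{LPSX} remark that examples with
$\ell_1$-proximity $\Delta^d$ are not hard to find, without requiring them to be
non-negative or polytopish. Our binary rows rely on the standard fact that a
$0/1$ vector is not a convex combination of other $0/1$ vectors.

In the opposite direction, Eisenbrand and Weismantel~\cite{EW} showed that an
optimal vertex of the relaxation is within $\ell_1$-distance $d(2d\Delta+1)^d$
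of an optimal integral solution, if there is one. Our fractional solution is a
vertex, so the exponent of $\Delta$ in Theorem~\ref{t:prox} is within five of
the best possible for such examples.

\section{Sensitivity of ILPs}
We begin with the bidiagonal example of~\cite{BJL} and solve it for a whole
interval of right-hand sides, since this is what Section~\ref{s:prox} needs.
Afterwards we move it to Bin Packing.

\subsection{Sensitivity of General ILPs}
For integers $\Delta\ge1$, $k\ge2$ and a parameter $t\in[0,1]$, consider the
$k\times k$ system
\begin{equation*}\tag{I}
 \underbrace{\begin{pmatrix}
   1      &        &        &   \\
   \Delta & 1      &        &   \\
          & \ddots & \ddots &   \\
          &        & \Delta & 1
 \end{pmatrix}}_{=:B}\,x
 =\underbrace{\begin{pmatrix} t\\ \Delta\\ \vdots\\ \Delta^{k-1}
 \end{pmatrix}}_{=:b(t)} .
\end{equation*}
Its equations are $x_1=t$ and $\Delta x_{i-1}+x_i=\Delta^{i-1}$ for
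$2\le i\le k$. Their unique solution is the non-negative vector
\begin{equation}\label{e:x}
 x(t)=\bigl(t,\ (1-t)\Delta,\ t\Delta^2,\ (1-t)\Delta^3,\ \dots\bigr).
\end{equation}
The $i$th entries of $x(t)$ and $x(1)$ differ by $(1-t)\Delta^{i-1}$, so
\begin{equation}\label{e:dist}
 \lVert x(t)-x(1)\rVert_\infty=(1-t)\Delta^{k-1}.
\end{equation}

\begin{myclaim}\label{c:B}
Every integral point in the convex hull of the columns of $B$ is a column
of~$B$.
\end{myclaim}
\begin{proof}
As $\det B=1$, the matrix $B^{-1}$ is integral. So if a convex combination
$B\lambda$ is integral, then $\lambda$ is integral and hence a unit vector. \qed
\end{proof}

\sensitivity*
\begin{proof}
Take $k=d$, $A=B$, $b=b(1)$ and $b'=b(0)$. The unique solutions $x(1)$ and
$x(0)$ are integral by~\eqref{e:x} and have distance $\Delta^{d-1}$
by~\eqref{e:dist}. Since $B$ is invertible, it has rank $d$ and distinct
columns. Claim~\ref{c:B} now shows that the program is polytopish. \qed
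\end{proof}

\subsection{Sensitivity of the Bin Packing ILP}\label{s:bp}
Choose $d$ distinct rational item sizes in
$\bigl(\frac1{\Delta+3},\frac1{\Delta+2}\bigr]$. A set of items then fits into a
bin exactly if it has at most $\Delta+2$ elements. Thus the matrix $C$ of the
configuration ILP consists of all $p\in\mathbb Z_{\ge0}^d$ with
$\lVert p\rVert_1\le\Delta+2$, and its largest entry is $\Delta+2$.

Suppose that $A$ consists of distinct columns of $C$ and that $Ax=b$ has a
non-negative integral solution. Give cost $0$ to the columns of $A$ and cost $1$
to all other columns of $C$. Both the integral and the fractional optimum are
then zero. In either setting, the optimal solutions are therefore exactly the
non-negative solutions of $Ax=b$, extended by zeros. This applies to $A=B$,
whose column sums are at most $\Delta+1$.

\begin{corollary}
For $\Delta\ge1$ and $d\ge2$, the configuration ILP above satisfies
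$\sens(C,b,b',c)=\Delta^{d-1}$ for some $0/1$ objective $c$ and some
$b,b'\in\mathbb Z^d_{\ge0}$ with $\lVert b-b'\rVert_1=1$.
\end{corollary}

\section{Proximity of ILPs}\label{s:prox}
We now let a variable choose the parameter $t$ in~(I). Fractional solutions will
be free to choose any rational $t\in[0,1]$, while integrality will force $t=1$.

\subsection{Proximity of General ILPs}
Let $\Delta\ge2$, $d\ge6$ and $k=d-4$. We add four rows and ten variables
$y_1,\dots,y_{10}$ to~(I), and use the objective function zero:
\begin{equation*}\tag{II}
 \setlength{\arraycolsep}{3.5pt}
 \underbrace{\left(\begin{array}{cccccccccc|cccc}
  1&0&1&0&1&0&1&0&1&0& & & & \\
  0&1&1&0&0&1&1&0&0&1& & & & \\
  0&0&0&1&1&1&1&0&0&0& & & & \\
  0&0&0&0&0&0&0&1&1&1& & & & \\ \hline
   & &2& & & & & & & &1& & & \\
   & & & & & & & & & &\Delta&1& & \\
   & & & & & & & & & & &\ddots&\ddots& \\
   & & & & & & & & & & & &\Delta&1
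 \end{array}\right)}_{=:A}
 \begin{pmatrix}y\\x\end{pmatrix}
 =\underbrace{\left(\begin{array}{c}
  1\\1\\0\\0\\ \hline 1\\ \Delta\\ \vdots\\ \Delta^{k-1}
 \end{array}\right)}_{=:b}.
\end{equation*}
Blank entries are zero, and the lower right block is $B$. Call the first four
entries of a column its \emph{label}. The label of the column of $y_j$ is the
number $j$ in binary, and the last $k$ columns have label zero.

The matrix $A$ has $d$ rows, $k+10=d+6$ distinct columns and largest entry
$\Delta$. Its rank is $d$, because the columns of $y_1,y_2,y_4,y_8$ and of $x$
form the invertible matrix
$\bigl(\begin{smallmatrix}I_4&0\\0&B\end{smallmatrix}\bigr)$.

\begin{myclaim}\label{c:A}
Every integral point in the convex hull of the columns of $A$ is a column
of~$A$.
\end{myclaim}
\begin{proof}
Write the point as a convex combination of some columns with positive weights.
These columns all have the same label, since otherwise one of the first four
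coordinates would lie strictly between $0$ and $1$. If this label is non-zero,
only one column carries it. If it is zero, only the last $k$ columns occur, and
Claim~\ref{c:B} applies. \qed
\end{proof}

\proximity*
\begin{proof}
By Claim~\ref{c:A}, ILP~(II) is polytopish. Let $(y,x)\ge0$ be a solution and
put $t=x_1$. Rows 3 and~4 give $y_4=\dots=y_{10}=0$, so rows 1 and~2 give
$y_1=y_2=1-y_3$. Row~5 reads
\[
  2y_3+x_1=1,
\]
so $y_3=(1-t)/2$ and $t\in[0,1]$. The remaining rows are those of~(I), so
$x=x(t)$. Conversely, these values are non-negative and satisfy every row. The
fractional solutions are thus exactly the points
\[
 w(t)=\Bigl(\tfrac{1+t}2,\ \tfrac{1+t}2,\ \tfrac{1-t}2,\ 0,\dots,0,\ x(t)\Bigr),
 \qquad t\in[0,1]\cap\mathbb Q .
\]
In non-negative integers, row~5 forces $x_1=1$. Hence $w(1)$, which is integral,
is the only integral solution. By~\eqref{e:dist} we have
$\lVert w(t)-w(1)\rVert_\infty=(1-t)\Delta^{k-1}$. The maximum is attained at
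$t=0$ and equals $\Delta^{k-1}=\Delta^{d-5}$. \qed
\end{proof}

\begin{remark}
The bound does not depend on ties between fractional optima. For the objective
$\min x_1$, the vertex $w(0)$ is the unique fractional optimum. For odd $d$, the
same holds when the sum of all variables is minimized, since $k$ is then odd and
this sum has slope $\frac12+\sum_{i=0}^{k-1}(-\Delta)^i>0$ in $t$.
\end{remark}

\begin{remark}
Rows 3 and~4 and the variables $y_4,\dots,y_{10}$ serve only to match the matrix
size in~\cite{BJL}. Without them, the same proof gives a polytopish ILP of size
$d\times(d+1)$ with proximity $\Delta^{d-3}$ for every $d\ge4$.
\end{remark}

\subsection{Proximity of the Bin Packing ILP}
Every column of~(II) has sum at most $\max\{4,\Delta+1\}\le\Delta+2$, so it is a
column of the matrix $C$ from Section~\ref{s:bp}. Moreover, (II) has an integral
solution. For the objective function defined there, the optimal integral and
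fractional solutions of the configuration ILP are therefore those of~(II),
extended by zeros.

\begin{corollary}
For $\Delta\ge2$ and $d\ge6$, the configuration ILP of Section~\ref{s:bp}
satisfies $\prox(C,b,c)=\Delta^{d-5}$ for some $0/1$ objective $c$ and some
$b\in\mathbb Z^d_{\ge0}$.
\end{corollary}

Like their counterparts in~\cite{BJL}, the two corollaries make no claim about
the usual Bin Packing objective, in which every configuration has cost one.

\end{document}
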